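# Deep Neural Collapse Is Metastable: The Exact Loss Barrier in $L^2$-Regularized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural collapse (DNC) is often observed in networks trained with weight decay, although with many classes it is known not to minimize the training objective. We determine its place in the loss landscape of bias-free ReLU networks, for a class of data that includes the nonnegative unconstrained features model. We treat the square loss, cross-entropy and minimum-norm interpolation. First, DNC is a local minimizer for every depth $L\ge3$, every number of classes $K\ge3$ and all widths at least $K$. It is surrounded by a loss barrier bounded below independently of the widths and the sample size. Second, we compute this barrier. For wide networks, in units of the penalty paid by one class in one layer, it equals
$$
\frac{\varpi^4}{3\left(2-\frac1{\lfloor K/2\rfloor}-\frac1{\lceil K/2\rceil}\right)L^3}\,\bigl(1+O(L^{-1/2})\bigr),
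$$
where $\varpi$ is the lemniscate constant. In the same units, DNC is suboptimal by at least $(K-2)L-O_K(1)$. Third, for the two losses, DNC locally attracts gradient flow, and its valley survives perturbations of the data. Deep ReLU networks with weight decay therefore have spurious valleys that fit the data and that no amount of width removes.

## 1 Introduction

At the end of training, the last-layer features of a classifier often concentrate at their class means, and these means form a symmetric frame (Papyan et al., 2020). The same pattern appears in earlier layers (Rangamani et al., 2023), where it is called deep neural collapse. In networks without biases it consists of vanishing within-class variability (DNC1), orthogonal class means (DNC2), and weights aligned with those means (DNC3).

Most explanations proceed by showing that collapse is globally optimal. This is true in the deep unconstrained features model (DUFM) with linear layers and square loss (Dang et al., 2023), and with ReLU layers and two classes (Súkeník et al., 2023). Last-layer collapse has also been established for wide networks with a linear head (Jacot et al., 2025) and at the optima of very deep normalized residual networks (Súkeník et al., 2025).

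For feedforward ReLU networks with many classes, this explanation fails. Súkeník et al. (2024) construct solutions of lower rank that beat DNC, in line with the low-rank bias of depth (Jacot, 2023a,b). They observe that training can still end at DNC, and attribute this to the optimizer. Garrod and Keating (2024) prove suboptimality under cross-entropy and argue that DNC persists as a stable critical point, using a Hessian analysis of the model with linear layers; see also Garrod et al. (2026). A Hessian cannot settle the ReLU case. At DNC every neuron has preactivation exactly zero on at least $K-1$ classes, and some escape directions are flat to second order.

Zangrando et al. (2024) propose an explanation through the landscape. They bound the numerical rank of stationary weights by the total cluster variation (TCV) of the features. For invertible analytic activations, under constraints on the ranks and singular values of the features, they then construct loss-decreasing paths from almost every interpolating network to a collapsed global minimizer. Benign landscapes are also known for wide unregularized networks (Nguyen, 2019) and for wide two-layer ReLU networks with weight decay (Wang et al., 2022).

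Two questions remain. Is DNC a local minimum or a saddle of a deep ReLU network? Does enough width make the landscape of interpolating networks benign when no constraints are imposed?

### 1.1 Main Contributions

We answer both questions.

- **DNC is a local minimizer** at every width, strictly so up to its symmetries. The excess loss controls the TCV, the class-mean geometry and the weights (Theorem 3.1). Local minimality also holds in the model of Súkeník et al. (2024), where DNC is known to be suboptimal (Theorem 3.3).
- **The barrier around DNC is of order $L^{-3}$**, and we find its exact leading constant (Theorem 4.1).
- **Width does not make the landscape benign.** For large depth the collapsed valley is spurious, also among interpolating networks. For the two losses it persists on an open set of datasets (Corollary 4.3).

To our knowledge, these are the first proof of local optimality of multiclass DNC with ReLU layers at arbitrary depth and width, and the first computation of its barrier.

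Section 2 fixes the setting, Section 3 treats stability, and Section 4 treats the barrier. Complete proofs are in the appendices.

## 2 Setting and Preliminaries

There are $K\ge3$ classes with $n$ samples each. Put $N=Kn$ and $X=[x_1,\dots,x_N]$, and let $k(i)$ be the class of $x_i$. The network has depth $L\ge3$, hidden widths $n_l\ge K$ and ReLU activation $\sigma$:
$$
z^0=x,\qquad z^l=\sigma(W_lz^{l-1})\quad(1\le l<L),\qquad f(\Theta,x)=W_Lz^{L-1}.
$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $A^+$ for the pseudoinverse. The objective is
$$
\mathcal L(\Theta)=\frac1N\sum_{i=1}^N\ell\bigl(f(\Theta,x_i),e_{k(i)}\bigr)+\lambda\sum_{l=1}^L\|W_l\|^2,\qquad\lambda>0,
$$
where $\ell$ is the square loss $\|f-y\|^2$ or cross-entropy. We also treat the *representation cost*: here $\lambda=1$, and $\ell(f,y)$ is $0$ if $f=y$ and $+\infty$ otherwise.

Let $M_l$ be the matrix whose $K$ columns are the class means of $z^l$, and set
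$$
G_l=M_l^\top M_l,\qquad \xi_i^l=z_i^l-M_le_{k(i)},\qquad v_l=\frac1n\sum_{i=1}^N\|\xi_i^l\|^2 .
$$
Thus $v_l/K$ is the cluster variation of the class partition, and DNC1 at layer $l$ means $v_l=0$.

**Assumption 2.1.** The input class means are orthonormal, and $\|X\|_{\rm op}^2\le n$.

Given the first condition, the second says that $\frac1n\sum_i\xi_i^0\xi_i^{0\top}\preceq I-M_0M_0^\top$. The noise is orthogonal to the means and is no stronger than the signal in any one direction. Its total variance may be much larger than that of the signal. A common scale of the inputs can be absorbed by homogeneity.

The choice $X=\sqrt n\,I_N$ gives a deep version of the nonnegative unconstrained features model (Dang et al., 2024): every feature matrix $Z^1\ge0$ is then available at cost $\|Z^1\|^2/n$. Assumption 2.1 is in force unless stated otherwise.

Let $F_*=\sqrt{K/(K-1)}\,(I-\mathbf 1\mathbf 1^\top/K)$ for cross-entropy, and $F_*=I$ otherwise.

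**Definition 2.2 (Collapsed networks).** For $s>0$, let $\mathcal D$ be the set of networks
$$
W_l=sU_lU_{l-1}^\top\quad(1\le l<L),\qquad W_L=sF_*U_{L-1}^\top,
$$
where $U_0=M_0$ and each $U_l\in\mathbb R^{n_l\times K}$, $l\ge1$, is entrywise nonnegative with orthonormal columns.

These networks have features $z_i^l=s^lU_le_{k(i)}$. With $t=s^L$, they share the objective value
$$
\mathcal L_*=\ell(tF_*e_1,e_1)+\lambda KLs^2.
$$
For the representation cost we take $s=1$. For the two losses we fix a critical point $s$ of this expression at which the network fits the data, in the following sense.

- **Square loss.** We require $t\ge2/3$. Criticality reads $\lambda K=t^{1-2/L}(1-t)$.
- **Cross-entropy.** We require that the total softmax probability $q$ of the wrong classes is at most $1/10$. Criticality reads $\lambda=t^{1-2/L}q/(2\sqrt{K(K-1)})$.

By the intermediate value theorem, such an $s$ exists at every depth if $\lambda\le1/(20K)$. We measure the objective through the *excess*
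$$
\mathcal E(\Theta)=\frac{\mathcal L(\Theta)-\mathcal L_*}{\lambda s^2}.
$$
In these units the penalty of a collapsed network is $KL$.

The letters $c,C,L_0$ and the symbol $O(\cdot)$ refer to constants that never depend on $L$, $n$, $\lambda$, the input dimension or the widths. They are absolute for the square loss and the representation cost. For cross-entropy they may depend on $K$.

## 3 Deep Neural Collapse Is Locally Optimal

**Theorem 3.1 (The collapsed valley).** There are $h=cL^{-3}$ and a set $\mathcal V\supset\mathcal D$, both open and closed in the sublevel set $\{\mathcal E<h\}$, with the following properties.

1. On $\mathcal V$ we have $\mathcal E\ge0$, with equality exactly on $\mathcal D$.
2. On $\mathcal V$, for $1\le l<L$,
$$
s^{-2l}v_l\le C\sqrt L\,\mathcal E,\qquad \|s^{-2l}G_l-I\|^2\le CL\,\mathcal E,\qquad \sum_{j=2}^{L-1}\|W_j-M_jM_{j-1}^+\|^2\le Cs^2\mathcal E .
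$$

In particular, every collapsed network is a local minimizer, and every continuous path from it to a better network reaches $\mathcal E\ge h$.

*Proof (sketch).* Following Jacot et al. (2022) and Zangrando et al. (2024), we express the weights through the features. After normalizing $s$ to $1$, a linear layer costs at least
$$
\operatorname{tr}(G_{l-1}^{-1}G_l)\approx K+\log\det G_l-\log\det G_{l-1}+\tfrac12\|G_l-G_{l-1}\|^2 .
$$
The determinants telescope, much as the Jacobian determinants do in Jacot (2023b).

A ReLU layer can be cheaper in two ways. It can convert within-class variance into growth of the means, but we show that this gain has essentially been paid for in the first layer. It can also exploit positive off-diagonal entries of $G_{l-1}^{-1}$. Since $G_{l-1}$ is entrywise nonnegative, those entries are of second order in $G_{l-1}-I$, and the gain is of fourth order. See Appendix B. ∎

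**Corollary 3.2 (Collapse attracts gradient flow).** Consider $\dot\Theta\in-\partial\mathcal L(\Theta)$ for the square loss or cross-entropy, where $\partial$ is the Clarke subdifferential. A trajectory that enters $\mathcal V$ stays in $\mathcal V$. Moreover, $\mathcal D$ has an open neighbourhood from which every trajectory satisfies $\operatorname{dist}(\Theta(\tau),\mathcal D)\to0$.

The first statement is quantitative through Theorem 3.1. The neighbourhood in the second is not explicit and may depend on all the parameters of the problem.

In the DUFM of Súkeník et al. (2024), the inputs are themselves free variables of either sign. After rescaling the layers, its objective is $\mathcal L(\Theta)+\lambda\|X\|^2/n$ with the square loss. Its collapsed points are as in Definition 2.2, with $x_i=sU_0e_{k(i)}$ for any $U_0$ with orthonormal columns.

**Theorem 3.3 (Local optimality in the standard DUFM).** Suppose the optimally scaled collapsed points have a smaller objective than the zero network. Then each of them is a local minimizer in $(\Theta,X)$.

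Súkeník et al. (2024) prove that these points are not global minimizers when $K\ge6$ and $L\ge4$, or when $K\ge10$ and $L=3$. In those cases DNC is therefore a spurious local minimum.

## 4 The Barrier Between Collapse and Better Networks

For $\Theta_*\in\mathcal D$, define
$$
\operatorname{Bar}(\Theta_*)=\inf_\Gamma\ \sup_{\tau\in[0,1]}\mathcal E(\Gamma(\tau)),
$$
where $\Gamma$ ranges over continuous paths with $\Gamma(0)=\Theta_*$ and $\mathcal E(\Gamma(1))<0$. Put
$$
\varpi=2\int_0^1\frac{du}{\sqrt{1-u^4}}=2.622\ldots,\qquad
\kappa_K=2-\frac1{\lfloor K/2\rfloor}-\frac1{\lceil K/2\rceil},\qquad
H=\frac{\varpi^4}{3\kappa_KL^3}.
$$
Note that $1/2\le\kappa_K<2$.

**Theorem 4.1 (Exact barrier).** Let $L\ge L_0$ and $\Theta_*\in\mathcal D$.

1. For all widths, $\operatorname{Bar}(\Theta_*)\ge(1-CL^{-1/2})H$.
2. If all widths are at least $K+2$, then $\operatorname{Bar}(\Theta_*)\le4(1+C/L)H$.
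3. If all widths are at least $K+\lfloor K^2/4\rfloor$, then $\operatorname{Bar}(\Theta_*)\le(1+C/L)H$.

The paths in parts 2 and 3 end at $\mathcal E\le-cL$. Along them the training outputs are constant, and every hidden layer satisfies DNC1 and has features of rank $K$.

*Proof (sketch).* Split the classes into two groups. In the middle layers, tilt the groups towards each other by an amount $\alpha$, keeping the classes within each group orthogonal. Spread over the depth, the tilt costs order $\alpha^2/L$. It lets each layer save order $\alpha^4$ by using negative preactivations within the groups. The excess $\alpha^2/L-L\alpha^4$ peaks at order $L^{-3}$.

An extremal problem on weighted graphs shows that two balanced groups are optimal, which gives $\kappa_K$. The sharp one-dimensional Sobolev inequality determines the best profile across the layers, which gives $\varpi$. See Appendix C. ∎

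Since the escape path keeps rank $K$, excluding features of lower rank does not restore the optimality of orthogonal collapse in ReLU networks. Lowering the rank gives an explicit large gap, by the bottleneck construction of Jacot (2023a).

**Proposition 4.2 (Size of the gap).** We have $\inf\mathcal E\le-(K-2)L+C_K$, where $C_K$ depends only on $K$.

*Proof.* We describe the matrices $W_l/s$. The first layer applies $M_0^\top$ and sends class $k$ to $(1,k)\in\mathbb R^2$. The next $L-3$ layers are the identity of $\mathbb R^2$. The last hidden layer computes $(k-j+1)_+$ for $j=1,\dots,K$. This feature matrix is triangular and invertible, so the last layer can output $F_*$. The data loss is that of a collapsed network, and the penalty is $2L+O_K(1)$. ∎

The valley does not rely on Assumption 2.1 holding exactly.

**Corollary 4.3 (Spurious valleys on an open set of data).** Consider the square loss or cross-entropy, $L\ge L_0$, and widths at least $K+2$. There is $\delta>0$, independent of the widths, with the following property. If $\max_i\|x_i'-x_i\|\le\delta$, then the objective on $X'$ has a sublevel component contained in $\mathcal V$ that contains no global minimizer. Its level exceeds its minimum by at least $\lambda s^2h/4$.

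With high probability this covers Gaussian mixtures with orthonormal means and sufficiently small variance.

**Remark 4.4.** For the representation cost and $L\ge L_0$, with widths at least $K+2$, the set $\mathcal V$ is a nonempty, relatively open set of interpolating networks from which no loss-decreasing path reaches a global minimizer. The benign landscape of Zangrando et al. (2024) thus does not extend to unconstrained ReLU networks. There is no contradiction, since their hypotheses exclude this setting.

## 5 Conclusions

In the ReLU networks studied here, deep neural collapse is a metastable state. Nonnegativity of the features makes it a local minimum, so it can be the endpoint of training even when far better networks exist. Increasing the width beyond $K+2$ changes its barrier by at most a constant factor, whereas depth lowers the barrier as $L^{-3}$.

We have not shown that random initialization enters the collapsed valley. For the DUFM with signed inputs we prove local minimality but do not compute the barrier. Biases, imbalanced classes and data far from Assumption 2.1 remain open.

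## A Useful Definitions and Results

From now on we divide every weight matrix by $s$, and hence $z^l$ by $s^l$. Write $\mathsf E=\frac1n\sum_{i=1}^N$ for the sum of the $K$ class averages. Define the convex function
$$
\psi(F)=\frac1{\lambda s^2K}\sum_{k=1}^K\ell(tFe_k,e_k).
$$
By Jensen's inequality,
$$
\mathcal E\ \ge\ \sum_{l=1}^L\|W_l\|^2-KL+\psi(W_LM_{L-1})-\psi(F_*),\tag{1}
$$
with equality when $v_{L-1}=0$.

If $G,G'$ are symmetric and within $\varepsilon\le1/4$ of $I$ in operator norm, then
$$
\operatorname{tr}(G^{-1}G')=K+\log\det G'-\log\det G+\tfrac12(1+O(\varepsilon))\|G'-G\|^2 .\tag{2}
$$
To see this, expand $\mu-1-\log\mu$ at the eigenvalues $\mu$ of $G^{-1/2}G'G^{-1/2}$.

We use the sharp Sobolev inequality (see Talenti, 1976): for $u\in H^1_0(0,\Lambda)$,
$$
\int u^4\le\frac{3\Lambda^3}{4\varpi^4}\Bigl(\int u'^2\Bigr)^2 .\tag{3}
$$
For $\Lambda=1$, equality holds at the lemniscate sine $u_*(x)=\operatorname{sl}(\varpi x)$. This function is smooth, takes values in $[0,1]$, and has $\int_0^1u_*^4=1/3$ and $\int_0^1u_*'^2=2\varpi^2/3$.

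**Lemma A.1 (An extremal problem on weighted graphs).** Let $g\in\mathbb R^{K\times K}$ be symmetric and entrywise nonnegative, with zero diagonal. Then
$$
\Phi(g):=\sum_{i\ne k,\ g_{ik}=0}(g^2)_{ik}^2\ \le\ \kappa_K\bigl(\|g\|^2/2\bigr)^2 .
$$

*Proof.* We adapt the symmetrization of Zykov (1949). Normalize $\|g\|^2=2$. Since $\Phi$ is upper semicontinuous, we may assume that $g$ maximizes it.

Suppose $i\ne k$ and $g_{ik}=0$. Let $x,y$ be rows $i,k$ restricted to the other indices, and let $g_\circ$ be the remaining block. Then
$$
\Phi(g)=2\langle x,y\rangle^2+\rho(x)+\rho(y)+J(xx^\top+yy^\top).
$$
Here $\rho(x)=2\sum_{j:x_j=0}(g_\circ x)_j^2$ is positively homogeneous of degree two, and $J(S)=\sum_{j\ne m,\,(g_\circ)_{jm}=0}(g_\circ^2+S)_{jm}^2$ is convex.

Suppose $x\ne y$, and put $w=\|x\|^2+\|y\|^2$. With probability $\|x\|^2/w$, replace both rows and the matching columns by $\sqrt{w/2}\,x/\|x\|$. Otherwise replace both by $\sqrt{w/2}\,y/\|y\|$. This preserves $\|g\|$. In expectation it preserves $\rho(x)+\rho(y)$ and $xx^\top+yy^\top$, so it does not decrease $J$ on average. The first term increases strictly, to $w^2/2$. This contradicts maximality.

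Hence $g_{ik}=0$ forces rows $i$ and $k$ to be equal, and so it defines an equivalence relation. Let $m_a$ be the size of the equivalence class $a$, and $d_a$ the sum of the squared norms of its rows. Then $\sum_ad_a=2$. Also $d_a\le1$, because the diagonal block of each class vanishes. Therefore
$$
\Phi(g)=\sum_a\Bigl(1-\frac1{m_a}\Bigr)d_a^2\le\sum_a\Bigl(1-\frac1{m_a}\Bigr)d_a\le2-\frac1{m_1}-\frac1{m_2}\le\kappa_K,
$$
where $m_1,m_2$ are the two largest sizes. ∎

**Lemma A.2 (Inverse of a nonnegative Gram matrix).** Let $G=I+Y$ be symmetric and entrywise nonnegative, with $\|Y\|\le c$. Let $\pi(G)$ be the Frobenius norm of the positive off-diagonal entries of $G^{-1}$. Then
$$
\pi(G)\le(1+C\|Y\|)\sqrt{\kappa_K}\,\|Y\|^2/2 .
$$

*Proof.* Write $G=\Delta(I+g)\Delta$ with $\Delta=\operatorname{diag}(G)^{1/2}$. Then $g\ge0$ has zero diagonal, and $\|g\|\le(1+C\|Y\|)\|Y\|$. Conjugation by $\Delta^{-1}$ preserves signs and changes entries by a factor $1+O(\|Y\|)$. Moreover $(I+g)^{-1}=I-g+g^2+O(\|g\|^3)$ in Frobenius norm.

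The positive off-diagonal entries of $g^2-g$ lie in $S=\{(i,k):i\ne k,\ g_{ik}<(g^2)_{ik}\}$ and are at most those of $g^2$. Let $\tilde g$ be $g$ with its entries in $S$ set to zero. Then $\|g-\tilde g\|\le\|g\|^2$, so $\|g^2-\tilde g^2\|\le2\|g\|^3$. By Lemma A.1, the restriction of $\tilde g^2$ to $S$ has norm at most $\sqrt{\kappa_K}\|g\|^2/2$. The claim follows since $\kappa_K\ge1/2$. ∎

**Lemma A.3 (The last layer).** There is a constant $\gamma>0$ such that, for every symmetric entrywise nonnegative $G$ with $\|G-I\|\le\gamma$ and every $F$,
$$
\psi(F)+\operatorname{tr}(FG^{-1}F^\top)+\log\det G\ \ge\ \psi(F_*)+K+\gamma\|G-I\|^2 .
$$
For $G=I$, equality holds only at $F=F_*$.

*Proof.* The last claim follows from the inequality and strict convexity in $F$.

*Square loss and representation cost.* For the square loss, criticality gives $\psi(F)=\|tF-I\|^2/(t(1-t))$. Minimize over $F$ in an eigenbasis of $G$. An eigenvalue $1+y$ then contributes
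$$
\frac1{t(1+ty)}+\log(1+y)=\frac1t+\Bigl(t-\frac12\Bigr)y^2+O(|y|^3)
$$
to the left side. This proves the claim, because $\psi(I)+K=K/t$ and $2/3\le t\le1$. The representation cost gives the same formula with $t=1$.

*Cross-entropy.* Let $m=t\sqrt{K/(K-1)}$ and
$$
\varphi(\tau)=\frac{\log(1+(K-1)e^{-m\tau})}{\lambda s^2K}.
$$
Criticality means $\varphi'(1)=-2$. The columns of $F_*$ are unit vectors orthogonal to $\mathbf 1$. Averaging each column of $F$ over permutations of the wrong classes gives $\psi(F)\ge\sum_k\varphi(\tau_k)$, where $\tau_k=\langle F_*e_k,Fe_k\rangle$.

Let $q(\tau)=(K-1)/(e^{m\tau}+K-1)$. Then $|\varphi'|$ is proportional to $q(\tau)$, and $\varphi''=m(1-q(\tau))|\varphi'|$. The condition $q(1)\le1/10$ implies $m\ge2$. Hence $\varphi''\ge3$ wherever $|\varphi'|\in[1.8,2.2]$. The function $\chi(y)=\min_\tau(\varphi(\tau)+2y\tau)$ has second derivative $-4/\varphi''$, evaluated at the minimizer. Therefore
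$$
\chi(y)\ge\varphi(1)+2y-\tfrac23(y-1)^2\qquad\text{for }|y-1|\le\tfrac1{10}.
$$

Write $G_{kk}=1+d_k$, and let $g$ be the off-diagonal part of $G$. Set $y_k=1-3d_k/5$ and $A=F_*\operatorname{diag}(y)$. Since $\operatorname{tr}(FG^{-1}F^\top)\ge2\langle A,F\rangle-\operatorname{tr}(AGA^\top)$,
$$
\psi(F)+\operatorname{tr}(FG^{-1}F^\top)\ge\sum_k\bigl[\chi(y_k)-y_k^2(1+d_k)\bigr]+\frac1{K-1}\sum_{j\ne k}y_jy_kg_{jk}.
$$
Also $\log\det G\ge\sum_k\log(1+d_k)-C\|g\|^2$. Expanding in $d_k$ and using $g\ge0$, the left side of the lemma exceeds $\psi(F_*)+K$ by at least
$$
\sum_k\Bigl(\frac1{10}-C|d_k|\Bigr)d_k^2+\frac{\|g\|}{2K}-C\|g\|^2 .
$$
A sufficiently small $\gamma$ of order $1/K$ completes the proof. ∎

## B Local Optimality of Collapse

### B.1 A growth inequality

Let $b_i^l=\sigma(-W_lz_i^{l-1})$, so that $W_lz_i^{l-1}=z_i^l-b_i^l$. Let $B_l$ be the matrix of class means of $b^l$, and put
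$$
\eta_i^l=b_i^l-B_le_{k(i)},\qquad\omega_l=\langle M_l,B_l\rangle\ge0 .
$$
Since $z_i^l\perp b_i^l$, we have $\mathsf E\langle\xi^l,\eta^l\rangle=-\omega_l$. Hence
$$
W_l\xi^{l-1}=\xi^l-\eta^l,\qquad\mathsf E\|W_l\xi^{l-1}\|^2=v_l+2\omega_l+\mathsf E\|\eta^l\|^2 .\tag{4}
$$
Let $\Pi_l=M_lM_l^+$ and $R_l=W_l(I-\Pi_{l-1})$. Then we have the orthogonal decomposition
$$
W_l=(M_l-B_l)M_{l-1}^++R_l .\tag{5}
$$
Put $Y_0=0$ and $Y_l=G_l-I$ for $l\ge1$. We measure the deviation from collapse by
$$
Q=T+\beta^2+\sum_{l=2}^{L-1}\|R_l\|^2,
$$
where
$$
T=\frac12\sum_{l=1}^{L-1}\|Y_l-Y_{l-1}\|^2+\gamma\|Y_{L-1}\|^2,\qquad\beta^2=\sum_{l=2}^{L-1}\|B_l\|^2 .
$$
The function $T$ is continuous, and $\|Y_l\|^2\le2LT$. Where $T\le c/L$, all $G_l$ with $l\ge1$ are therefore invertible, and $Q$ is continuous. In particular $\{Q\le q_0\}$ is closed and $\{Q<q_0\}$ is open whenever $q_0\le c/L^2$.

Define $\mathcal E_0=\mathcal E-\|W_1\|^2+\operatorname{tr}G_1+v_1$. Assumption 2.1 gives
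$$
\|W_1\|^2\ge\mathsf E\|W_1x\|^2=\operatorname{tr}G_1+v_1+\mathsf E\|b^1\|^2,\tag{6}
$$
so $\mathcal E\ge\mathcal E_0$. The next proposition holds for arbitrary inputs.

**Proposition B.1 (Growth away from collapse).** If $Q\le c/L^2$, there is a number $D\ge0$ such that $v_l\le C(D+\sqrt L\,Q)$ for $1\le l<L$, and
$$
\mathcal E_0\ \ge\ \frac D2+Q\left[1-CL\sqrt Q-\frac23\Bigl(1+CL\sqrt Q+\frac CL\Bigr)\sqrt{\frac Q{3H}}\right].\tag{7}
$$

*Proof.* Put $\varepsilon=\sqrt{LQ}$, which is small. For $2\le l<L$, put $\varepsilon_l=\|Y_l-Y_{l-1}\|+\|B_l\|+\|R_l\|$. By Cauchy–Schwarz, $\sum_l\varepsilon_l\le C\varepsilon$ and $\max_l\|Y_l\|\le C\varepsilon$.

**Step 1: each layer is nearly a partial isometry.** The nonzero squared singular values of $M_lM_{l-1}^+$ are the eigenvalues of $G_{l-1}^{-1}G_l$, which are $1+O(\varepsilon_l)$. By (5),
$$
W_l^\top M_l=M_{l-1}G_{l-1}^{-1}(G_l-B_l^\top M_l)+R_l^\top M_l .
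$$
Consequently, for $2\le l<L$ and every vector $\xi$,
$$
\|W_l\xi\|^2\le\|\Pi_{l-1}\xi\|^2+C\varepsilon_l\|\xi\|^2,\qquad\|W_l^\top M_l-M_{l-1}\|\le C\varepsilon_l .\tag{8}
$$

**Step 2: the variance budget.** Put $v_\parallel=\mathsf E\|\Pi_1\xi^1\|^2\le v_1$ and $\omega=\sum_{l=2}^{L-1}\omega_l$. By (4) and (8),
$$
v_l+2\omega_l\le\mathsf E\|\Pi_{l-1}\xi^{l-1}\|^2+C\varepsilon_lv_{l-1}.
$$
This first gives $v_l\le Cv_1$ for all $l\ge1$. Summing over $l$ then gives
$$
2\omega+v_{L-1}\le v_\parallel+C\varepsilon v_1 .\tag{9}
$$

**Step 3: variance along the class means reaches the last layer.** We use nonnegativity in the manner of the variance bound of Bhatia and Davis (2000). Consider the covariances
$$
S_l=\mathsf E\langle M_1^\top\xi^1,M_l^\top\xi^l\rangle .
$$
The vectors $M_1^\top z_i^1$ and $M_l^\top b_i^l$ are entrywise nonnegative. Therefore
$$
\mathsf E\langle M_1^\top\xi^1,M_l^\top\eta^l\rangle=\mathsf E\langle M_1^\top z^1,M_l^\top b^l\rangle-\langle G_1,M_l^\top B_l\rangle\ge-\omega_l-C\|Y_1\|\|B_l\|.
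$$
By (4) and (8), it follows that
$$
S_l-S_{l-1}\ge-\omega_l-C\|Y_1\|\|B_l\|-C\varepsilon_lv_1 .
$$
Since $\|Y_1\|\sum_{l\ge2}\|B_l\|\le C\sqrt L\,Q$, summation yields
$$
S_1\le S_{L-1}+\omega+C\sqrt L\,Q+C\varepsilon v_1 .
$$
We have $S_1\ge(1-C\varepsilon)v_\parallel$ and
$$
S_{L-1}\le(1+C\varepsilon)\sqrt{v_\parallel v_{L-1}}\le v_\parallel/4+v_{L-1}+C\varepsilon v_1 .
$$
Bounding $\omega$ by (9), we obtain
$$
v_\parallel\le2v_{L-1}+C\sqrt L\,Q+C\varepsilon v_1 .
$$
Define $D=(v_1-v_\parallel)+v_{L-1}$. For small $\varepsilon$, the last display gives $v_1\le3D+C\sqrt L\,Q$, which proves the bound on $v_l$. Together with (9), it also gives
$$
v_1-2(1+C\varepsilon)\omega\ \ge\ D-C'\varepsilon v_1\ \ge\ D/2-C''LQ^{3/2}.\tag{10}
$$

**Step 4: the cost of the layers.** Let $2\le l<L$ and $P=G_{l-1}^{-1}$. By (5),
$$
\|W_l\|^2=\operatorname{tr}(PG_l)-2\langle P,M_l^\top B_l\rangle+\operatorname{tr}(B_lPB_l^\top)+\|R_l\|^2 .
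$$
The matrix $M_l^\top B_l$ is entrywise nonnegative with trace $\omega_l$. Discarding the negative entries of $P$ gives
$$
\langle P,M_l^\top B_l\rangle\le(1+C\varepsilon)\bigl(\omega_l+\pi(G_{l-1})\|B_l\|\bigr).
$$
Also $\operatorname{tr}(B_lPB_l^\top)\ge(1-C\varepsilon)\|B_l\|^2$.

Apply (2) to each $\operatorname{tr}(PG_l)$, and to $\operatorname{tr}G_1$ with $G=I$. For the last layer, put $F=W_LM_{L-1}$, use $\|W_L\|^2\ge\operatorname{tr}(FG_{L-1}^{-1}F^\top)$, and apply Lemma A.3. The log-determinants cancel in (1). With (10) and Cauchy–Schwarz, we get
$$
\mathcal E_0\ge\frac D2+(1-CL\sqrt Q)\,Q-2(1+C\varepsilon)\,\beta\Bigl(\sum_{l=1}^{L-2}\pi(G_l)^2\Bigr)^{1/2}.\tag{11}
$$

**Step 5: summing over the depth.** Put $u(l)=\|Y_l\|/\sqrt2$ for $0\le l<L$, and $u(\Lambda)=0$ at $\Lambda=L-1+1/(2\gamma)$. Interpolate linearly. Then $\int u'^2\le T$, so both $\max u$ and $\int|u'|$ are at most $\sqrt{\Lambda T}$. By (3),
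$$
\sum_{l=1}^{L-2}u(l)^4\le\int u^4+\int|(u^4)'|\le\Bigl(1+\frac CL\Bigr)\frac{3L^3}{4\varpi^4}T^2 .
$$
Lemma A.2 now bounds the last term of (11) in absolute value by $(1+C\varepsilon+C/L)\,\beta T/\sqrt H$. Finally, $T+\beta^2\le Q$ implies $\beta T\le2Q^{3/2}/(3\sqrt3)$. This proves (7). ∎

### B.2 Proof of Theorem 3.1

Choose the constant in $h=cL^{-3}$ so small that (6) and (7) give
$$
\mathcal E\ge(Q+D)/2\qquad\text{whenever }Q\le2h .
$$
Let $\mathcal V=\{Q\le2h,\ \mathcal E<h\}$. This set equals $\{Q<2h,\ \mathcal E<h\}$, so it is both closed and open in the sublevel set. It contains $\mathcal D$, where $Q=\mathcal E=0$. The estimates in part 2 follow from Proposition B.1, the bound $\|Y_l\|^2\le2LT$, and (5).

Suppose $\mathcal E=0$ at a point of $\mathcal V$. Then $Q=D=0$. Hence $v_l=0$ and $G_l=I$ in all hidden layers, and $W_l=M_lM_{l-1}^\top$ for $2\le l<L$. Equation (1) becomes
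$$
0=\bigl(\|W_1\|^2-K\bigr)+\bigl(\psi(W_LM_{L-1})+\|W_L\|^2-\psi(F_*)-K\bigr).
$$
Both terms are nonnegative, by (6) and Lemma A.3, so both vanish. By (6), $b^1=0$. Thus $W_1M_0=M_1$, and $\|W_1\|^2=K$ forces $W_1=M_1M_0^\top$. Similarly, Lemma A.3 forces $W_L=F_*M_{L-1}^\top$. The point lies in $\mathcal D$. ∎

### B.3 Proof of Corollary 3.2

The objective is coercive, locally Lipschitz and definable in the o-minimal structure $\mathbb R_{\exp}$. Such a function is nonincreasing along its subgradient trajectories, all their limit points are Clarke critical, and it has finitely many critical values (Bolte et al., 2007; Davis et al., 2020).

By monotonicity and Theorem 3.1, a trajectory cannot leave $\mathcal V$. Choose $h'\in(0,h)$ such that $\mathcal E$ has no critical value in $(0,h']$. Every limit point of a trajectory starting in the open set $\mathcal V\cap\{\mathcal E<h'\}$ lies in $\mathcal V$ and has $\mathcal E=0$. It therefore belongs to $\mathcal D$. ∎

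### B.4 Proof of Theorem 3.3

Here $t=s^{L+1}$, and optimal scaling gives $t(1-t)=\lambda Ks^2$. The objective of a collapsed point is $(1-t)^2+(L+1)t(1-t)$. It is below $1$ only if $t>(L-1)/L\ge2/3$. So Lemma A.3 and Proposition B.1 apply with this value of $t$.

Divide $X$ by $s$ as well. The excess of the DUFM objective is $\mathcal E_0+\mathcal R$, where
$$
\mathcal R=\|M_0\|^2+v_0+\|W_1\|^2-K-\operatorname{tr}G_1-v_1 .
$$
Let $o(1)$ denote quantities that vanish as $(\Theta,X)$ approaches the collapsed point. The matrix $M_1G_1^{-1/2}$ has orthonormal columns, so
$$
\|M_0\|^2+\|W_1\|^2\ge2\langle M_1G_1^{-1/2},W_1M_0\rangle=2\operatorname{tr}G_1^{1/2}-2\langle G_1^{-1/2},M_1^\top B_1\rangle .
$$
We have $G_1^{-1/2}=I-Y_1/2+O(\|Y_1\|^2)$ and $B_1=o(1)$, and the off-diagonal entries of $Y_1$ are nonnegative. The last inner product is thus at most $(1+o(1))\omega_1+o(1)\|Y_1\|^2$. Moreover,
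$$
2\operatorname{tr}G_1^{1/2}-K-\operatorname{tr}G_1=-\bigl(\tfrac14+o(1)\bigr)\|Y_1\|^2 .
$$
Since $\|W_1\|_{\rm op}=1+o(1)$, equation (4) gives $v_0\ge(1-o(1))(v_1+2\omega_1+\mathsf E\|\eta^1\|^2)$. Also $2\omega_1\le v_1+\mathsf E\|\eta^1\|^2$ and $\|Y_1\|^2\le2Q$. Combining these bounds,
$$
\mathcal R\ge-\bigl(\tfrac12+o(1)\bigr)Q-o(1)\,v_1 .
$$
Proposition B.1 gives $\mathcal E_0\ge(1-o(1))Q+D/2$ and $v_1\le C(D+\sqrt L\,Q)$. Hence $\mathcal E_0+\mathcal R\ge(Q+D)/4\ge0$ near the collapsed point. ∎

## C The Height of the Barrier

### C.1 Proof of Theorem 4.1: lower bound

For $L\ge L_0$, Proposition B.1 applies on $\{Q\le3H\}$. There $L\sqrt Q\le CL^{-1/2}$, so
$$
\mathcal E\ge Q\bigl(\tfrac13-CL^{-1/2}\bigr)\ge0 .
$$
A path from $\mathcal D$ to $\{\mathcal E<0\}$ must leave this set, and hence passes through a point with $Q=3H$. At that point $\mathcal E\ge(1-CL^{-1/2})H$. ∎

### C.2 Proof of Theorem 4.1: the escape path

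The columns of each $U_l$ have disjoint supports. Move each column, by normalized linear interpolation, to a coordinate vector in its support. This path stays in $\mathcal D$. After relabelling the neurons, we may assume that every $U_l$ with $l\ge1$ is $I_K$ padded with zero rows.

**The features.** Take $(p,q)=(1,2)$ for part 2, and $(p,q)=(\lfloor K/2\rfloor,\lceil K/2\rceil)$ for part 3. Choose disjoint sets of classes $\mathcal I,\mathcal J$ of sizes $p,q$. Put
$$
a=\mathbf 1_{\mathcal I}/\sqrt p,\qquad b=\mathbf 1_{\mathcal J}/\sqrt q,\qquad g=ab^\top+ba^\top .
$$
Let $\Omega$ be the off-diagonal part of $aa^\top+bb^\top$. Then $\|g\|^2=2$ and $\kappa:=\|\Omega\|^2=2-1/p-1/q$. The row sums $d_k$ of $g$ are at most $\sqrt2$.

For small $\alpha\ge0$, put $\Delta(\alpha)=\operatorname{diag}(\sqrt{1-\alpha d_k})$. Let $Z(\alpha)$ consist of the $K$ rows of $\Delta(\alpha)$, followed by the $pq$ rows
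$$
\sqrt{\alpha g_{ij}}\,(e_i+e_j)^\top,\qquad i\in\mathcal I,\ j\in\mathcal J,
$$
and then by zero rows. This matrix is nonnegative and continuous in $\alpha$. Its Gram matrix is $G(\alpha)=I+\alpha g$, with inverse
$$
G(\alpha)^{-1}=I+\frac{\alpha^2(aa^\top+bb^\top)-\alpha g}{1-\alpha^2}.\tag{12}
$$

**The weights.** For $A\in[0,c]$, set $\alpha_l=A\,u_*(l/(L-1))$, so that $\alpha_0=\alpha_{L-1}=0$. For $1\le l<L$, put $M_l=Z(\alpha_l)$, and let $B_l$ be $\alpha_{l-1}^2\Delta(\alpha_l)\Omega$ padded with zero rows. Define
$$
W_l=(M_l-B_l)M_{l-1}^+\qquad(1\le l<L),
$$
and leave $W_L$ unchanged. This is a continuous path in $A$ that starts at our collapsed network.

The matrices $M_l$ and $B_l$ are nonnegative with disjoint supports, so $\sigma(M_l-B_l)=M_l$. Assumption 2.1 gives $M_0^+x_i=e_{k(i)}$. By induction, $z_i^l=M_le_{k(i)}$. Every hidden layer thus satisfies DNC1 and has rank $K$. The outputs are constant because $\alpha_{L-1}=0$.

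**The cost.** Put $P=G(\alpha_{l-1})^{-1}$. By (12), $P$ agrees with $\alpha_{l-1}^2\Omega/(1-\alpha_{l-1}^2)$ on the support of $\Omega$. Also $M_l^\top B_l=\alpha_{l-1}^2\Delta(\alpha_l)^2\Omega$. Hence both $\langle P,M_l^\top B_l\rangle$ and $\operatorname{tr}(B_lPB_l^\top)$ equal $(1+O(A))\kappa\alpha_{l-1}^4$, and
$$
\|W_l\|^2=\operatorname{tr}\bigl(PG(\alpha_l)\bigr)-(1+O(A))\kappa\alpha_{l-1}^4 .
$$
Sum over $l$ and apply (2). The log-determinants cancel, leaving
$$
\mathcal E=(1+O(A))\sum_l(\alpha_l-\alpha_{l-1})^2-(1+O(A))\kappa\sum_l\alpha_l^4 .
$$
Comparing the sums with the integrals of $u_*$ gives
$$
\mathcal E=\bigl(1+O(A+L^{-1})\bigr)\frac{2\varpi^2A^2}{3L}-\bigl(1+O(A+L^{-1})\bigr)\frac{\kappa LA^4}{3}.
$$
For $c$ small and $L\ge L_0$, this is negative on $C/L\le A\le c$ and is at most $-c'L$ at $A=c$. On $A\le C/L$ the relative errors are $O(1/L)$. The expression without errors is maximal at $A^2=\varpi^2/(\kappa L^2)$. Therefore
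$$
\max_A\mathcal E\le\Bigl(1+\frac CL\Bigr)\frac{\varpi^4}{3\kappa L^3}.
$$
In part 3, $\kappa=\kappa_K$. In part 2, $\kappa=1/2\ge\kappa_K/4$. ∎

### C.3 Proof of Corollary 4.3

Let $\mathcal E'$ be the excess on $X'$, defined with the same $s$ and $\mathcal L_*$. The losses are nonnegative, so $\{\mathcal E\le h\}\cup\{\mathcal E'\le h\}$ lies in a ball of parameters whose radius does not depend on the widths. On this ball, $f(\Theta,\cdot)$ vanishes at zero and has a Lipschitz constant independent of the widths. For a small width-independent $\delta$, we thus have $|\mathcal E'-\mathcal E|\le h/4$ on the ball.

Let $\mathcal C$ be the component of $\{\mathcal E'<h/2\}$ containing a given $\Theta_*\in\mathcal D$. On $\mathcal C$ we have $\mathcal E<h$, so $\mathcal C\subset\mathcal V$ by connectedness. Hence $\mathcal E'\ge-h/4$ on $\mathcal C$. Since $\mathcal E'(\Theta_*)\le h/4$ and $\mathcal E'=h/2$ on $\partial\mathcal C$, the minimum over $\mathcal C$ is attained and is at most $h/4$.

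The endpoint of the escape path has $\mathcal E'\le-cL+h/4<-h/4$. So $\mathcal C$ contains no global minimizer. ∎
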